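# Replicable Stochastic Optimization: Tight Rates from Convex to Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is ρ-replicable if two runs with a common seed and independent data agree with probability at least $1-\rho$. For non-convex Lipschitz losses on a $d$-dimensional ball, Arora and Zhang (2026) obtained excess risk $\tilde O(d^{3/2}/(\rho\sqrt n))$ from $n$ samples. We show that the minimax rate is $\Theta(d/(\rho\sqrt n))$, with no logarithmic factor. We then determine how much of this cost is due to non-convexity. For λ-weakly convex, β-smooth losses with $\lambda\le\beta\le1$, the minimax rate, when below one, is

$$\Theta\Big(\frac{\sqrt d}{\rho\sqrt n}+\min\Big\{\lambda,\frac{d\sqrt{\lambda\beta}}{\rho\sqrt n}\Big\}\Big).$$

Finally, we characterize the minimax rate of Lipschitz losses on every compact metric space by a chaining functional with exponent $2/3$. In all three results the upper and lower bounds match up to universal constants at every sample size. The results are statistical: the algorithms are not computationally efficient.

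## 1 Introduction

A trained model is easier to audit if an independent team can recover it from fresh data. Impagliazzo et al. (2022) formalized this as *replicability*: once the random seed is fixed, redrawing the sample should rarely change the output.

Arora and Zhang (2026) studied the cost of this requirement in stochastic optimization. Their main result for non-convex losses (Proposition 3.5) couples the exponential mechanism across samples. They ask for tight lower bounds in terms of the structure of the problem. We answer this for two kinds of structure: the curvature of the loss and the geometry of the parameter space. Throughout, we write

$$t=\rho\sqrt n .$$

We prove the following.

- **General non-convex optimization:** Under the assumptions of Arora and Zhang, we find the minimax excess risk jointly in the dimension, sample size, replicability, confidence, radius, Lipschitz constant and range (Section 3.1).
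- **Weakly convex optimization:** We find the whole transition from the convex rate $\sqrt d/t$ to the non-convex rate $d/t$. It contains a plateau on which more data does not reduce the order of the risk (Section 3.2).
- **General metric spaces:** One functional $\Gamma_t$ gives the minimax rate on every compact parameter space. The order of the metric entropy does not determine this rate (Section 3.3).

Table 1: Excess risk in normalized problems. The middle column is explained under Related Work.

| Problem | Arora and Zhang | From other known tools | This paper (tight) |
|---|---|---|---|
| General Lipschitz | $\tilde O(d^{3/2}/t)$ | $\tilde O(d/t)$ | $d/t$ |
| λ-weakly convex | $\tilde O(d^{3/2}/t)$ | $\tilde O(\min\{d/t,\ \lambda+\sqrt d/t\})$ | $\sqrt d/t+\min\{\lambda,d\sqrt\lambda/t\}$ |
| Metric entropy $r^{-p}$, $p\ne1$ | not covered | $\tilde O(t^{-1/(1+p)})$ | $t^{-\min\{1,1/p\}}$ |

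## 2 Problem Setup and Preliminaries

Let $(\mathcal H,\operatorname{dist})$ be a compact metric space of diameter Δ, and let $\ell(h,z)$ be a known, integrable loss. For $S=(z_1,\dots,z_n)\sim\mathcal D^n$, the population and empirical risks are $L_{\mathcal D}$ and $L_S$. Let $h^*$ minimize $L_{\mathcal D}$. The excess risk of $h$ is $L_{\mathcal D}(h)-L_{\mathcal D}(h^*)$. The sample $S^{(i)}$ is $S$ with $z_i$ redrawn independently.

**Definition 2.1** (Replicability (Impagliazzo et al., 2022))**.** *An algorithm $\mathcal A$ with seed $r$ is ρ-replicable if $\mathbb P[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$ for every $\mathcal D$, where $S,S'\sim\mathcal D^n$ and $r$ are independent.*

For a family of losses, the minimax excess risk is

$$\mathcal R=\sup_\ell\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ \mathbb E\big[L_{\mathcal D}(\mathcal A(S))-L_{\mathcal D}(h^*)\big],$$

where $\mathcal A$ is ρ-replicable with outputs in $\mathcal H$. Replacing the expectation by the $(1-\delta)$-quantile defines $\mathcal R_\delta$. We assume $0<\rho\le1/2$ and $0<\delta\le1/40$. The constants $c,C>0$, and those implicit in $\asymp$, are universal unless stated otherwise.

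**Replicability Mechanisms.** We use correlated sampling (see Bavarian et al., 2016, and Algorithm 1 of Arora and Zhang). It applies to any family of distributions whose densities with respect to a fixed probability measure are uniformly bounded. From one seed it produces an exact sample of each member, and the samples of $P$ and $P'$ differ with probability at most $2d_{\rm TV}(P,P')$.

**Connections to Stability.** Let $d_{\rm H}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance, so that $d_{\rm TV}\le d_{\rm H}$. By the Efron–Stein inequality, it suffices to control the average effect of one example in this distance.

**Lemma 2.2.** *Let $S\mapsto P_S$ take values in such a family. Suppose that $\mathbb E\,d_{\rm H}^2(P_S,P_{S^{(i)}})\le\rho^2/(4n)$ for all $\mathcal D$ and $i$. Then a correlated sample $\hat h\sim P_S$ is ρ-replicable. If every $\ell(\cdot,z)$ has oscillation at most 2, then also $\mathbb E[L_{\mathcal D}(\hat h)-L_S(\hat h)]\le1/t$.*

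**Related Work.** Bun et al. (2023) learn a finite class with sample complexity quadratic in the logarithm of its size. Running their learner on a net and amplifying replicability (Impagliazzo et al., 2022) gives the first and third middle entries of Table 1. Their reduction from privacy, applied to private convex optimization (e.g., Gopi et al., 2022), gives $\tilde O(\sqrt d/t)$ for convex losses. Convexifying the loss then gives the remaining entry. Bun et al. and Hopkins et al. (2024) prove nearly tight lower bounds for agnostic learning and mean estimation. G. Zhang (2026) obtains bounds without extra logarithms for realizable finite classes.

The exponents at the convex and fully non-convex endpoints are therefore within reach of earlier methods. Theorem 3.7 adds tightness up to constants in every parameter. Theorems 3.10 and 3.12 improve on the earlier methods by polynomial factors.

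Several of our ingredients have precedents.

- Truncated-power weights, and their analysis by one-example Hellinger stability, are used by G. Zhang (2026).
- Ganesh et al. (2022) iterate the exponential mechanism over shrinking sets for privacy. Banihashem et al. (2026) combine replicability budgets in Euclidean norm before a single correlated sampling step, and obtain additive confidence terms.
- Our lower bounds modify fingerprinting (Dwork et al., 2015; Bun et al., 2023) using the majority-of-three polynomial. Agreement among repeated runs, including a majority of three, also appears in the lower bounds of arXiv:2612.46744.
- Section 3.2 uses objective perturbation (Chaudhuri et al., 2011) and the splitting of a convex loss into a linear part and a Bregman remainder (Carmon et al., 2024).
- Section 3.3 adapts the greedy partitioning scheme of Talagrand (2014).

## 3 Main Results and Techniques

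Section 3.1 develops an algorithm and a lower-bound method, both organized around trees. Section 3.2 refines them using curvature. Section 3.3 shows that they match on every compact space. Complete proofs are in Appendix A.

### 3.1 General Non-Convex Problems

Until Theorem 3.7, each $\ell(\cdot,z)$ is 1-Lipschitz on an arbitrary compact $\mathcal H$.

#### 3.1.1 Correlated Sampling on a Covering Tree

**Definition 3.1** (Covering tree)**.** *A covering tree is a finite rooted tree of nonempty sets $A_v\subseteq\mathcal H$. The root is $\mathcal H$, and each internal set is the union of its $N_v$ children. Put $\Delta_v=\operatorname{diam}A_v$, $m_v=\lceil\log_2N_v\rceil$, and*

$$\alpha=\max_{\text{leaves }u}\Delta_u,\qquad G=\max_{\text{leaves }u}\ \sum_{v\prec u}(m_v\Delta_v)^{2/3},$$

*where $v\prec u$ ranges over the strict ancestors of $u$.*

Fix a point $h_u\in A_u$ for each leaf $u$.

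> **Algorithm 1** Tree Mechanism
>
> **Input:** covering tree, objective $\Psi:\mathcal H\to\mathbb R$, tolerances $\tau_v$.
>
> 1. Give each node the score $y_v=\min\{\Psi(h_u):u\text{ is a leaf of the subtree at }v\}$.
> 2. For each child $w$ of $v$, set $q_w=(1-(y_w-y_v)/\tau_v)_+$ and $p_v(w)\propto q_w^{2m_v}$. If $m_v\Delta_v=0$, instead let $p_v$ select the first child.
> 3. Let $P[\Psi]$ be the law of the leaf reached from the root with transitions $p_v$.
> 4. Draw $u\sim P[\Psi]$ by correlated sampling and return $h_u$.

A step from $v$ raises the score by at most $\tau_v$. Correlated sampling is applied only once, to the law of the leaf. The next lemma controls one transition.

**Lemma 3.2** (Stability of one step)**.** *Let $N\ge2$ and $m=\lceil\log_2N\rceil$. Let $q,q'\in[0,1]^N$ each have maximum entry 1, and let $p\propto q^{2m}$ and $p'\propto q'^{\,2m}$.*

1. *If $q$ is fixed and $q'$ is random with $\|q-q'\|_\infty\le1/(2m)$, then $\mathbb E\,d_{\rm H}^2(p,p')\le180m^2\max_w\mathbb E(q_w-q_w')^2$.*
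2. *For all $q,q'$, we have $d_{\rm H}^2(p,p')\le180m^2\|q-q'\|_\infty^2$.*

In part 1 the maximum is outside the expectation. Section 3.2 depends on this.

#### 3.1.2 Replicability and Utility Guarantees

**Proposition 3.3.** *Algorithm 1 with $\Psi=L_S$ and $\tau_v=54\sqrt G\,(m_v\Delta_v)^{2/3}/t$ is ρ-replicable. Its expected excess risk is at most $\alpha+56G^{3/2}/t$. With probability at least $1-\delta$, its excess risk is at most*

$$\alpha+56G^{3/2}/t+\Delta\sqrt{2\ln(1/\delta)/n}.$$

*Proof sketch.* One example moves score differences at $v$ by at most $2\Delta_v/n$. Squared Hellinger distances add along a path, and so do tolerances. Balancing the two sums produces the exponent $2/3$. □

#### 3.1.3 Lower Bounds

**Lemma 3.4** (Fingerprinting for replicable algorithms)**.** *Let θ be uniform on $\prod_j[-a_j,a_j]$. Let $\mathcal D_\theta$ be distributions on a finite set, with positive $C^1$ probabilities and Fisher information matrix at most $\operatorname{diag}(I_j)$. Suppose that $L_{\mathcal D_\theta}(h)=-\langle\theta,\Phi(h)\rangle$ for a bounded map Φ, and that $g(\theta):=\sup_h\langle\theta,\Phi(h)\rangle\ge0$. Put*

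$$V^2=\sup_h\sum_jI_ja_j^4\Phi_j(h)^2.$$

*Then the expected excess risk $R$ of any ρ-replicable algorithm, averaged over θ, satisfies*

$$\tfrac98R\ \ge\ \tfrac12\mathbb E g(\theta)-\tfrac32\,tV.$$

*Proof sketch.* Fix the seed and give an output of probability $p$ the weight $3p^2-2p^3$. Integration by parts produces the derivatives $6p(1-p)$. Their sum over outputs is exactly six times the disagreement probability. □

**Definition 3.5** (Packing tree)**.** *A packing tree is a finite rooted tree whose leaves are points of $\mathcal H$ and whose internal nodes have scales $s_v>0$. Leaves below different children of $v$ are at distance at least $s_v$. Each internal child $w$ of $v$ has $s_w\le s_v/2$. With $N_v$ the number of children, put*

$$b_v=\lfloor\log_2N_v\rfloor,\qquad s=\min_vs_v,\qquad W=\min_{\text{leaves }u}\ \sum_{v\prec u}(b_vs_v)^{2/3}.$$

**Proposition 3.6.** *For 1-Lipschitz losses and every packing tree, both $\mathcal R$ and $\mathcal R_\delta$ are at least $c\min\{s,W^{3/2}/t\}$. In addition, $\mathcal R_\delta\ge c\Delta\min\{1,\sqrt{\ln(1/\delta)/n}\}$.*

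On a ball, Propositions 3.3 and 3.6 settle the setting of Arora and Zhang.

**Theorem 3.7** (General Lipschitz losses)**.** *Consider $L$-Lipschitz losses with values in $[0,M_0]$ on a Euclidean ball of radius $B$ in $\mathbb R^d$. Put $\Delta=\min\{2LB,M_0\}$ and $d_*=d\ln(2+LB/M_0)$. Then*

$$\mathcal R\asymp\Delta\min\Big\{1,\frac{d_*}{\rho\sqrt n}\Big\},\qquad \mathcal R_\delta\asymp\Delta\min\Big\{1,\frac{d_*}{\rho\sqrt n}+\sqrt{\frac{\ln(1/\delta)}n}\Big\}.$$

**Remark 1** (Sample complexity)**.** For $L=B=M_0=1$ and small ε, excess risk ε takes $\Theta\big((d^2/\rho^2+\ln(1/\delta))/\epsilon^2\big)$ samples. The bound of Arora and Zhang is $\tilde O(d^3/(\rho^2\epsilon^2))$.

### 3.2 Weakly Convex Optimization

Let $\mathcal H$ be the Euclidean unit ball. We consider differentiable losses such that:

- $\|\nabla\ell(h,z)\|\le1$;
- $\ell(\cdot,z)+\frac\lambda2\|\cdot\|^2$ is convex;
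- $\nabla\ell(\cdot,z)$ is β-Lipschitz, where $\beta=\infty$ is allowed.

Put $\beta_0=\min\{\beta,1\}$ and assume $0\le\lambda\le\beta_0$. For general $L$ and $B$, replace $(\lambda,\beta)$ by $(\lambda B/L,\beta B/L)$ and multiply risks by $LB$.

If error of order λ is acceptable, we can convexify the loss and use the regularized exponential mechanism of Gopi et al. (2022).

**Proposition 3.8** (Low accuracy)**.** $\mathcal R\le\lambda/2+6\sqrt d/t$.

Below that level, the learner may have to choose among exponentially many local minima. We show that the nonlinear part of the noise has small variance at those minima.

**Proposition 3.9** (High accuracy)**.** *Let $\epsilon_0=\sqrt{d+\lambda\beta_0d^2}/t$. If $\epsilon_0<\lambda$, then $\mathcal R\le C\epsilon_0$.*

*Proof sketch.* Average the law in Algorithm 1 over a Gaussian linear perturbation of $L_S$. Up to a fixed quadratic, each loss is an affine function plus a nonnegative remainder. The Gaussian hides the affine part. At nearly optimal points the remainder has small mean, and hence small second moment. The algorithm visits only nearly optimal nodes, so Lemma 3.2(1) applies. □

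**Theorem 3.10** (Weakly convex losses)**.** *For this family of losses,*

$$\mathcal R\asymp\min\Big\{1,\ \frac{\sqrt d}{\rho\sqrt n}+\min\Big\{\lambda,\frac{d\sqrt{\lambda\beta_0}}{\rho\sqrt n}\Big\}\Big\}.$$

**Remark 2** (Three regimes)**.** The convex rate holds at all sample sizes exactly when $\lambda\beta_0=O(1/d)$. Otherwise the risk follows $\sqrt d/t$ until $t\asymp\sqrt d/\lambda$. It then stays of order λ while $n$ grows by a factor $\lambda\beta_0d$, and afterwards decays as $d\sqrt{\lambda\beta_0}/t$. For $\lambda=1/d$ and $t\ge d^2$, the gain over the middle column of Table 1 is a factor $\sqrt d$.

### 3.3 Application to General Metric Spaces

Define

$$\Gamma_t(\mathcal H)=\inf_{\text{covering trees}}\big(\alpha+G^{3/2}/t\big).$$

This is a truncated relative of Talagrand's $\gamma_{\alpha,\beta}$ functionals. To show that Propositions 3.3 and 3.6 always match, we compare the two kinds of tree.

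**Lemma 3.11** (Covering and packing)**.** *Let $\Delta>0$ and $r_k=8^{-k}\Delta$. For each $K\ge1$ there are a covering tree and a packing tree with $\alpha\le2r_K$, $s\ge r_K/2$ and $G\le CW$.*

**Theorem 3.12** (Characterization)**.** *For 1-Lipschitz losses on any compact metric space,*

$$\mathcal R\asymp\Gamma_{\rho\sqrt n}(\mathcal H),\qquad \mathcal R_\delta\asymp\Gamma_{\rho\sqrt n}(\mathcal H)+\Delta\min\Big\{1,\sqrt{\ln(1/\delta)/n}\Big\}.$$

**Corollary 3.13** (Nonparametric rates)**.** *Suppose the logarithm of the $r$-covering number is of order $r^{-p}$ as $r\to0$, where $p>0$. Let $t\to\infty$, and allow constants to depend on $\mathcal H$. If $p\ne1$, then $\mathcal R\asymp t^{-\min\{1,1/p\}}$. For $p=1$, both rates $1/t$ and $(\ln t)^{3/2}/t$ occur.*

## 4 Discussion and Conclusion

In each setting above, the minimax expected risk depends on $n$ and ρ only through $\rho\sqrt n$, up to constants. Convex and general Lipschitz problems are separated by a factor $\sqrt d$ even with unlimited computation, and the product $\lambda\beta_0$ controls the transition.

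**Open questions.** (1) Can the rate of Theorem 3.10 be attained with polynomially many calls to an ordinary non-convex optimization oracle? (2) Theorem 3.12 takes the worst Lipschitz loss on a given space. Is there a comparable characterization for each fixed loss?

**Conclusion.** One tree mechanism and one fingerprinting inequality, together with the regularized exponential mechanism at low accuracy, determine the statistical cost of replicability for Lipschitz and weakly convex losses.

# Supplementary Materials

## A Detailed Proofs

We repeatedly use the volume bound: in any $d$-dimensional normed space, a ball of radius $r$ is covered by at most $(1+2r/r')^d$ balls of radius $r'$ centered in it. In particular, a subset of a ball of radius $r$ has a *halving tree* of any depth. This is a covering tree with $m_v\le3d$ whose depth-$k$ sets lie in balls of radius $2^{-k}r$.

### A.1 Missing Proof in Section 2

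*Proof of Lemma 2.2.* The Efron–Stein inequality states that $\mathbb E(f(S)-f(S'))^2\le\sum_i\mathbb E(f(S)-f(S^{(i)}))^2$. Apply it to the square root of the density at each point and integrate. This gives $\mathbb E\,d_{\rm H}^2(P_S,P_{S'})\le\rho^2/4$. The disagreement probability is at most $2\,\mathbb E\,d_{\rm H}(P_S,P_{S'})\le\rho$.

Since $z_i$ is independent of $S^{(i)}$,

$$\mathbb E[L_{\mathcal D}(\hat h)-L_S(\hat h)]=\frac1n\sum_i\mathbb E\int\ell(h,z_i)\,d(P_{S^{(i)}}-P_S)(h)\le2\cdot\frac{\rho}{2\sqrt n}\le\frac1t.\qquad\square$$

### A.2 Missing Proofs in Section 3.1

*Proof of Lemma 3.2.* Put $\bar q_w=\max\{q_w,1/2\}$. In part 1, $\max\{q_w,q'_w\}\le(1+1/m)\bar q_w$. The mean value theorem gives

$$|q_w^m-q_w'^{\,m}|\le em\,\bar q_w^{\,m-1}|q_w-q_w'|\le2em\,\bar q_w^{\,m}|q_w-q_w'|.$$

Since $\|q^m\|_2\ge1$, we have $\sum_w\bar q_w^{\,2m}\le\|q^m\|_2^2+N4^{-m}\le\frac32\|q^m\|_2^2$. Also $\sqrt p=q^m/\|q^m\|_2$, so $d_{\rm H}(p,p')\le2\|q^m-q'^{\,m}\|_2/\|q^m\|_2$. Squaring and taking expectations proves part 1 with constant $24e^2<180$.

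Part 2 follows from part 1 if $\|q-q'\|_\infty\le1/(2m)$. Otherwise it follows from $d_{\rm H}^2\le2$. □

*Proof of Proposition 3.3.* Nodes with $m_v\Delta_v=0$ have fixed transitions that preserve the score, and we omit them from sums.

**Step 1: Replicability.** Use primes for quantities computed from $S^{(i)}$. The function $L_{S^{(i)}}-L_S$ is $(2/n)$-Lipschitz. For a child $w$ of $v$, both $y'_w-y_w$ and $y'_v-y_v$ lie between its infimum and supremum on $A_v$. Hence $|q_w-q'_w|\le2\Delta_v/(n\tau_v)$.

Let $P_v$ be the law of the leaf when the walk starts at $v$. Expanding the Hellinger affinity gives

$$d_{\rm H}^2(P_v,P_v')=d_{\rm H}^2(p_v,p_v')+\sum_w\sqrt{p_v(w)p_v'(w)}\;d_{\rm H}^2(P_w,P_w').$$

The coefficients in the sum total at most one. By induction and Lemma 3.2(2),

$$d_{\rm H}^2(P[L_S],P[L_{S^{(i)}}])\le\max_u\sum_{v\prec u}\frac{720\,m_v^2\Delta_v^2}{n^2\tau_v^2}\le\frac{720\,t^2}{54^2n^2}\le\frac{\rho^2}{4n}.$$

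Lemma 2.2 applies.

**Step 2: Excess risk.** Let $u^*$ be a leaf whose set contains $h^*$. Put $X_u=L_{\mathcal D}(h_u)-L_S(h_u)$ and $Y=\max_u(X_u-X_{u^*})$. The tolerances on any path sum to at most $54G^{3/2}/t$. The excess risk is therefore at most $\alpha+54G^{3/2}/t+Y$.

Let $E_v$ be the expected maximum of $X_u$ over the leaves below $v$. It vanishes when $v$ is a leaf. For internal $v$, fix a leaf $u_0$ below it. For each child $w$, the variable $\max_{u\text{ below }w}(X_u-X_{u_0})$ has mean $E_w$ and bounded differences $2\Delta_v/n$. By McDiarmid's bound it is subgaussian with variance proxy $\Delta_v^2/n$. Thus

$$E_v\le\max_wE_w+\Delta_v\sqrt{2\ln N_v/n}.$$

Iterating gives $\mathbb EY\le\sqrt{2/n}\,\max_u\sum_{v\prec u}m_v\Delta_v\le2G^{3/2}/t$. Finally, $Y$ has bounded differences $2\Delta/n$. So $Y\le\mathbb EY+\Delta\sqrt{2\ln(1/\delta)/n}$ with probability at least $1-\delta$. □

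*Proof of Lemma 3.4.* Fix the seed. The algorithm then has finitely many possible outputs $h$, with probabilities $p_h(\theta)$. Let $\psi(p)=3p^2-2p^3$. On $[0,1]$,

$$p^2\le\psi(p)\le\tfrac98p,\qquad\psi'(p)=6p(1-p).$$

For any $C^1$ function $F$, integration by parts gives $\mathbb E[\theta_jF]=\mathbb E[\frac12(a_j^2-\theta_j^2)\partial_jF]$. Define the vector $X_h$ by $X_{h,j}=\frac12(a_j^2-\theta_j^2)\Phi_j(h)$. Then

$$T:=\mathbb E_\theta\sum_h\psi(p_h)\langle\theta,\Phi(h)\rangle=\mathbb E_\theta\sum_h\psi'(p_h)\langle\nabla p_h,X_h\rangle.$$

The last inner product is the covariance of $\mathbf 1[\mathcal A(S)=h]$ and $\langle\nabla_\theta\ln\mathcal D_\theta^n(S),X_h\rangle$. Their variances are at most $1/4$ and $nV^2/4$. Therefore

$$T\le\tfrac32\sqrt n\,V\;\mathbb E_\theta\Big[1-\sum_hp_h^2\Big].$$

The excess risk of $h$ is $e_h=g(\theta)-\langle\theta,\Phi(h)\rangle\ge0$. Since $g\ge0$, we also have

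$$T\ge\mathbb E_\theta\Big[g(\theta)\sum_hp_h^2-\tfrac98\sum_hp_he_h\Big].$$

Now average over the seed. For every θ, replicability says that the average of $\sum_hp_h^2$ is at least $1-\rho$. Hence $(1-\rho)\mathbb Eg-\frac98R\le\frac32\rho\sqrt n\,V$. □

*Proof of Proposition 3.6.* We may assume $W>0$ for the first claim.

**Step 1: The instance.** Keep exactly $2^{b_v}$ children of each internal node and label them by $\{\pm1\}^{b_v}$. For a leaf $u$, let $u_v$ be the label its path takes at $v$. From the root down, define

$$\omega_v=\min\Big\{(b_vs_v)^{2/3},\ W-\sum_{v'\prec v}\omega_{v'}\Big\}.$$

These weights sum to exactly $W$ on every path. Below, $v$ ranges over nodes with $\omega_v>0$. Set

$$\epsilon=\tfrac1{16}\min\{s,W^{3/2}/t\},\qquad a_v=\frac{\epsilon\,\omega_v}{Ws_v}\le\frac12,$$

and let $\theta_v$ be uniform on $[-a_v,a_v]^{b_v}$. An example $z$ contains, independently for each $v$, a uniform index $J_v\in[b_v]$ and a sign $\xi_v$ with conditional mean $\theta_{v,J_v}$. On the leaf set $U$, define

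$$f(u,z)=-\tfrac14\sum_{v\prec u}s_v\,\xi_v\,u_{v,J_v}.$$

Scales at least halve along paths. So if two leaves split at a node of scale $s'$, their values differ by at most $s'$. Thus $f$ is 1-Lipschitz on $U$. Define the loss on $\mathcal H$ by

$$\ell(h,z)=\tfrac12\min_{u\in U}\big(f(u,z)+\operatorname{dist}(h,u)\big)+\tfrac12\operatorname{dist}(h,U).$$

It is 1-Lipschitz and equals $f/2$ on $U$. Moving $h$ to a nearest leaf never increases it, and this postprocessing preserves replicability. We may therefore restrict outputs to $U$.

**Step 2: Applying Lemma 3.4.** Here $\Phi_{v,j}(u)=s_vu_{v,j}/(8b_v)$ for $v\prec u$, and the other coordinates vanish. Consider the path that takes the label $\operatorname{sign}(\theta_v)$ at each $v$. Whether it visits $v$ depends only on the parameters of the ancestors of $v$. This path shows that $g\ge0$ and

$$\mathbb Eg\ge\tfrac1{16}\,\mathbb E\sum_{v\text{ on the path}}s_va_v=\epsilon/16.$$

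The score of $\theta_{v,j}$ is $\mathbf 1[J_v=j]\,\xi_v/(1+\xi_v\theta_{v,j})$. These scores are uncorrelated and have variance at most $4/(3b_v)$. Using $\omega_v^3\le(b_vs_v)^2$,

$$V^2\le\frac{\epsilon^4}{48W^4}\max_u\sum_{v\prec u}\frac{\omega_v^4}{(b_vs_v)^2}\le\frac{\epsilon^4}{48W^3}.$$

Hence $\frac98R\ge\epsilon/32-t\epsilon^2/(4W^{3/2})\ge\epsilon/64$, that is, $R\ge\epsilon/72$.

Every leaf has excess risk at most $\epsilon/4$. If the $(1-\delta)$-quantile were at most $\epsilon/144$ for all θ, we would get $R\le\epsilon/144+\epsilon/160<\epsilon/72$. So $\mathcal R_\delta\ge\epsilon/144$.

**Step 3: Confidence.** Let $h_0$ be one of two points at distance Δ. Take $\ell(h,z)=z\operatorname{dist}(h,h_0)$, where $z$ is a sign with mean $a$ or $-a$, and $a=\frac14\min\{1,\sqrt{\ln(1/\delta)/n}\}$. The two excess risks of any $h$ sum to $a\Delta$. The two sample laws have KL divergence at most $4na^2$.

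The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Under one of the two laws, the excess risk is therefore at least $a\Delta/2$ with probability at least $\frac14\delta^{1/4}>\delta$. □

*Proof of Theorem 3.7.* Use the metric $\operatorname{dist}(h,h')=\min\{L\|h-h'\|,M_0\}$, which has diameter Δ. Every loss in the theorem is 1-Lipschitz for this metric. Conversely, a 1-Lipschitz loss satisfies the assumptions of the theorem after subtracting $\min_h\ell(h,z)$, and this leaves excess risks unchanged.

For the upper bound, cover $\mathcal H$ by at most $(1+4LB/\Delta)^d$ Euclidean balls of radius $\Delta/(2L)$. Attach a halving tree to each piece. Then $G^{3/2}\le Cd_*\Delta$ whatever the depth, while $\alpha\to0$. Apply Proposition 3.3, or return a fixed point if the bound Δ is smaller.

For the lower bound, a maximal set with Euclidean separation $\Delta/(4L)$ has at least $(4LB/\Delta)^d\ge2$ points. It forms a one-level packing tree with $s=\Delta/4$ and $W^{3/2}\ge cd_*\Delta$. Apply Proposition 3.6. □

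### A.3 Missing Proofs in Section 3.2

*Proof of Proposition 3.8.* Put $\mu=\sqrt d/t$, $\eta=\mu t^2/4$ and $U_S=L_S+\frac{\lambda+\mu}2\|\cdot\|^2$. Return a correlated sample from $P_S\propto e^{-\eta U_S}$ on $\mathcal H$.

We use the following consequence of Brascamp and Lieb (1976). If a density on a convex body has a γ-strongly convex potential, then $\operatorname{Var}f\le\operatorname{Lip}(f)^2/\gamma$ under that density.

Let $f=L_{S^{(i)}}-L_S$ and $P_x\propto e^{-\eta(U_S+xf)}$ for $x\in[0,1]$. These potentials are $\eta\mu$-strongly convex, and $\operatorname{Lip}(f)\le2/n$. Thus

$$\big\|\partial_x\sqrt{P_x}\big\|_2^2=\frac{\eta^2}4\operatorname{Var}_{P_x}f\le\frac{\eta}{\mu n^2}=\frac{\rho^2}{4n}.$$

Integrating over $x$ verifies the hypothesis of Lemma 2.2.

Let $Z(\eta)=\int_{\mathcal H}e^{-\eta(U_S-\min U_S)}$. Shrink $\mathcal H$ toward the minimizer by a factor $a\ge1$. Convexity gives $Z(a\eta)\ge a^{-d}Z(\eta)$. Differentiating at $a=1$ yields $\mathbb E_{P_S}U_S\le\min U_S+d/\eta$. The expected excess risk is thus at most $\frac{\lambda+\mu}2+\frac d\eta+\frac1t\le\frac\lambda2+\frac{6\sqrt d}t$. □

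*Proof of Proposition 3.9.* Put $\nu=\sqrt{d+\lambda\beta_0d^2}$ and $\epsilon=\kappa\epsilon_0$, where $\kappa\ge48$ is a universal constant chosen in Step 4. Constants $C$ in this proof do not depend on κ. Since $\epsilon_0<\lambda\le1$ and $n\epsilon_0\ge\nu^2/\epsilon_0$, we have

$$n\ge4,\qquad 1/\sqrt n\le1/t\le\epsilon_0<\lambda,\qquad\beta_0d^2/n\le\epsilon_0.\tag{1}$$

Take a halving tree of the unit ball with all leaves at depth $K$, where $2^{1-K}\le\epsilon$. At depth $k$ use the tolerance $\tau_k=\epsilon2^{-k/4}$, so that $\sum_k\tau_k\le7\epsilon$. Return the point of a correlated sample from

$$P_S=\mathbb E_\sigma P[L_S+\langle\sigma,\cdot\rangle],\qquad\sigma\sim\mathcal N(0,\epsilon^2I_d/d).$$

By symmetry, it suffices to check the hypothesis of Lemma 2.2 for $i=1$.

**Step 1: Removing the linear part.** Fix $\mathcal D$. For the analysis only, define $g(z)=\nabla\ell(h^*,z)$ and

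$$D(h,z)=\ell(h,z)-\ell(h^*,z)-\langle g(z),h-h^*\rangle+\tfrac\lambda2\|h-h^*\|^2.$$

Weak convexity gives $D\ge0$. Any two gradients of $\ell(\cdot,z)$ differ by at most $2\beta_0$, and $\lambda\le\beta_0$. So $D(\cdot,z)$ is $4\beta_0$-Lipschitz and at most $8\beta_0$. Put $\bar D(h)=\mathbb E_zD(h,z)$, $g^-=\frac1n\sum_{i\ge2}g(z_i)$, and

$$\Psi(h)=\frac1n\sum_{i\ge2}D(h,z_i)+\langle g^-+\sigma,h-h^*\rangle-\frac\lambda2\|h-h^*\|^2,\qquad\Psi'=\Psi+\frac1nD(\cdot,z_1).$$

The function Ψ does not depend on $z_1$. Up to an additive constant, $L_S+\langle\sigma,\cdot\rangle$ equals $\Psi'$ with σ shifted by $g(z_1)/n$. Shifting $\mathcal N(0,a^2I)$ by $x$ moves it by at most $\|x\|/(2a)$ in Hellinger distance. By data processing,

$$d_{\rm H}\big(P_S,\mathbb E_\sigma P[\Psi']\big)\le\frac{\sqrt d}{2n\epsilon}.\tag{2}$$

**Step 2: The remainder at nearly optimal points.** Let $Z_h=\bar D(h)-\frac4n\sum_{i\ge2}D(h,z_i)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

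$$\mathbb E_ze^{-D(h,z)/(8\beta_0)}\le e^{-\bar D(h)/(16\beta_0)}.$$

As $n-1\ge n/2$, this implies $\mathbb Ee^{nZ_h/(32\beta_0)}\le1$. The map $h\mapsto Z_h$ is $20\beta_0$-Lipschitz and vanishes at $h^*$. Using a $(1/d)$-net of size at most $(3d)^d$, and then (1),

$$\mathbb E\sup_hZ_h\le\frac{20\beta_0}d+\frac{32\beta_0d\ln(3d)}n\le\frac{20\beta_0}d+C\lambda.$$

Optimality of $h^*$ gives $\langle\mathbb Eg^-,h-h^*\rangle\ge0$ on $\mathcal H$. The definition of Ψ therefore yields

$$\Psi(h)\le13\epsilon+2\|\sigma\|\quad\Longrightarrow\quad\bar D(h)\le\Lambda,\tag{3}$$

where

$$\Lambda=\sup_hZ_h+4\big(13\epsilon+4\|\sigma\|+2\|g^--\mathbb Eg^-\|+2\lambda\big).$$

The variable Λ is independent of $z_1$. We have $\mathbb E\|\sigma\|\le\epsilon\le\kappa\lambda$ and $\mathbb E\|g^--\mathbb Eg^-\|\le1/\sqrt n\le\lambda$. Hence $\mathbb E\Lambda\le C(\kappa\lambda+\beta_0/d)$, and

$$\beta_0d^2\,\mathbb E\Lambda\le C\kappa\nu^2.\tag{4}$$

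**Step 3: One transition.** Condition on $\sigma,z_2,\dots,z_n$. Use unprimed symbols for Ψ and primed symbols for $\Psi'$. Let $x_v$ be a leaf point attaining $y_v$, chosen independently of $z_1$, and let $e_v=y'_v-y_v$. For every node,

$$0\le e_v\le D(x_v,z_1)/n.\tag{5}$$

Let $v$ have depth $k$ and let $w$ be a child. Both $e_v$ and $e_w$ lie between the infimum and supremum of $D(\cdot,z_1)/n$ on $A_v$. So

$$|e_w-e_v|\le8\beta_02^{-k}/n\le\epsilon.\tag{6}$$

By (1), for every $z_1$,

$$|q_w-q'_w|\le\frac{|e_w-e_v|}{\tau_k}\le\frac{8\beta_0}{n\epsilon}\le\frac1{6d}.$$

Since $m_v\le3d$, the hypothesis of Lemma 3.2(1) holds.

Some leaf point is within ε of $h^*$, so $y_{\rm root}\le5\epsilon+2\|\sigma\|$. Suppose the walk for Ψ reaches $v$ with positive probability. Then $y_v+\tau_k\le12\epsilon+2\|\sigma\|$.

If $y_w>13\epsilon+2\|\sigma\|$, then (6) gives $q_w=q'_w=0$ for every $z_1$. Otherwise (3) applies to both $x_w$ and $x_v$. In that case (5), (6) and the inequality $(e_w-e_v)^2\le|e_w-e_v|(e_w+e_v)$ give

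$$\mathbb E_{z_1}(q_w-q_w')^2\le\frac{8\beta_02^{-k}}{n\tau_k^2}\cdot\frac{2\Lambda}n=\frac{16\beta_0\Lambda\,2^{-k/2}}{n^2\epsilon^2}.$$

By Lemma 3.2(1), every reachable $v$ at depth $k$ satisfies

$$\mathbb E_{z_1}d_{\rm H}^2(p_v,p_v')\le\frac{C\beta_0d^2\Lambda\,2^{-k/2}}{n^2\epsilon^2}.\tag{7}$$

**Step 4: The whole walk.** Let $P^k$ be the leaf law that uses $p_v$ at depths less than $k$ and $p'_v$ at the other depths. Then $P^0=P[\Psi']$, $P^K=P[\Psi]$, and

$$d_{\rm H}^2(P^k,P^{k+1})=\sum_{v\text{ at depth }k}\mathbb P[\text{the walk for }\Psi\text{ reaches }v]\;d_{\rm H}^2(p_v,p'_v).$$

The probabilities in this sum do not depend on $z_1$. Minkowski's inequality, (7) and (4) give

$$\big(\mathbb E\,d_{\rm H}^2(P[\Psi],P[\Psi'])\big)^{1/2}\le\sum_k\frac{C\sqrt\kappa\,\nu\,2^{-k/4}}{n\epsilon}\le\frac{C\sqrt\kappa\,\nu}{n\epsilon}.$$

By joint convexity of $d_{\rm H}^2$, the same bound holds after averaging both laws over σ. The law $\mathbb E_\sigma P[\Psi]$ is the same for $S$ and $S^{(1)}$. Together with (2) and the triangle inequality, this yields

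$$\big(\mathbb E\,d_{\rm H}^2(P_S,P_{S^{(1)}})\big)^{1/2}\le\frac{C\sqrt\kappa\,\nu}{n\epsilon}=\frac{C\rho}{\sqrt{\kappa n}}.$$

Choose κ so that the right side is at most $\rho/(2\sqrt n)$. Lemma 2.2 gives replicability.

**Step 5: Excess risk.** For each σ, every point $h$ that the walk can return satisfies $L_S(h)\le L_S(h^*)+8\epsilon+2\|\sigma\|$. By Lemma 2.2, the expected excess risk is at most $10\epsilon+1/t\le11\kappa\epsilon_0$. □

*Proof of Theorem 3.10.* Propositions 3.8 and 3.9 give $\mathcal R\le C(\sqrt d/t+\min\{\lambda,\epsilon_0\})$. Since $\epsilon_0\le(\sqrt d+d\sqrt{\lambda\beta_0})/t$ and $\mathcal R\le2$, the upper bound follows. For the lower bound we apply Lemma 3.4 to two instances.

**A linear instance.** Let $z\in\{\pm1\}^d$ have independent coordinates with mean $\theta\in[-a,a]^d$, where $a=\frac1{16}\min\{1,\sqrt d/t\}$. Take $\ell(h,z)=-\langle z,h\rangle/\sqrt d$. Then $\mathbb Eg\ge\mathbb E\|\theta\|_1/d=a/2$. With $I_j=4/3$ we get $V^2=4a^4/(3d)$. Hence

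$$\tfrac98R\ge a/4-\sqrt3\,ta^2/\sqrt d\ge a/8,$$

and $\mathcal R\ge c\min\{1,\sqrt d/t\}$.

**An instance with many minima.** Assume $\lambda>0$. Choose a maximal set of unit vectors with pairwise inner products at most $1/2$. The caps $\{y:\langle x,y\rangle>1/2\}$ around its members cover the sphere, and each has normalized measure at most $e^{-d/8}$. The set thus contains vectors $x_u$, $u\in\{\pm1\}^b$, with $b\ge\max\{1,cd\}$. Define

$$\varphi_u(h)=(\langle h,x_u\rangle-7/8)_+^2\in[0,1/64].$$

These functions have disjoint supports in $\mathcal H$, because $\|x_u+x_{u'}\|\le\sqrt3<7/4$.

Let $\pi=\lambda/(2\beta_0)$, $a=\frac1{12}\min\{1,b\sqrt{\beta_0/\lambda}/t\}$ and $\theta\in[-a,a]^b$. With probability $1-\pi$ the example is blank, and we set $\chi_u=0$. Otherwise it consists of a uniform $J\in[b]$ and a sign ξ with mean $\theta_J$, and we set $\chi_u=1-\xi u_J$. Take

$$\ell(h,z)=\frac{\beta_0}4\sum_u\varphi_u(h)\,(\chi_u(z)-\pi).$$

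This loss is $C^1$ and piecewise quadratic. Its gradient has norm at most $\beta_0/8$, and its Hessians lie between $-\frac\lambda4I$ and $\beta_0I$. It therefore belongs to the family. Its population risk is

$$-\frac\lambda{8b}\sum_u\varphi_u(h)\langle\theta,u\rangle.$$

Thus $g(\theta)=\lambda\|\theta\|_1/(512b)$ and $|\Phi_j|\le\lambda/(512b)$. The Fisher matrix is diagonal with entries at most $4\pi/(3b)\le\lambda/(\beta_0b)$. Lemma 3.4 gives

$$\frac98R\ge\frac\lambda{512}\Big(\frac a4-\frac{3ta^2}{2b}\sqrt{\frac\lambda{\beta_0}}\Big)\ge\frac{\lambda a}{4096}.$$

So $\mathcal R\ge c\min\{\lambda,d\sqrt{\lambda\beta_0}/t\}$. The larger of the two lower bounds is at least half their sum, which proves the theorem. □

### A.4 Missing Proofs in Section 3.3

*Proof of Lemma 3.11.*

**Step 1: The packing tree.** Set $F_k\equiv0$ for $k\ge K$. For $k<K$, define

$$F_k(x)=\max\Big\{(r_k\lfloor\log_2N\rfloor)^{2/3}+\min_{i\le N}F_{k+2}(x_i)\Big\}.$$

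The maximum is over $N\ge1$ and points $x_1,\dots,x_N$ within distance $r_k$ of $x$ whose pairwise distances exceed $r_{k+1}$. Compactness bounds $N$, so each $F_k$ takes finitely many values. Let $F^*=\max_x\max\{F_0(x),F_1(x)\}$. Two points at distance Δ show that $F^*\ge\Delta^{2/3}$.

Unroll the recursion from a level and point attaining $F^*$. Give each internal node at level $k$ the scale $r_k/16$. The leaves below its child $x_i$ lie within $r_{k+2}+r_{k+4}+\dots\le r_{k+1}/4$ of $x_i$. Leaves below different children are thus at least $r_{k+1}/2=r_k/16$ apart. We obtain a packing tree with $W=16^{-2/3}F^*$ and $s\ge r_{K-1}/16=r_K/2$.

**Step 2: Greedy partitions.** We construct level-$k$ cells $A$, each lying within distance $r_k$ of a center $x\in A$. Start with $\mathcal H$ at level 0. To split a cell at level $k<K$, let $x_i$ maximize $F_{k+2}$ over the points of $A$ not yet assigned. Let $A_i$, with center $x_i$, consist of the unassigned points within $r_{k+1}$ of $x_i$. The process stops by compactness.

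The points $x_1,\dots,x_i$ are admissible in the definition of $F_k(x)$. By the greedy choice,

$$F_k(x)\ge(r_k\lfloor\log_2i\rfloor)^{2/3}+F_{k+2}(y)\qquad\text{for all }y\in A_i.$$

Follow a chain of nested cells that selects the piece of index $i_k$ at level $k$. Take $y$ to be the center of its cell at level $\min\{k+2,K\}$. Telescoping over even and odd $k$ separately gives

$$\sum_{k<K}(r_k\lfloor\log_2i_k\rfloor)^{2/3}\le2F^*.\tag{8}$$

**Step 3: The covering tree.** We insert intermediate nodes so that pieces of small index are cheap to reach. Put $n_j=2^{2^j-1}$ and $B_j=\bigcup_{i\ge n_j}A_i$, so that $B_0=A$. The children of $B_j$ are the $A_i$ with $n_j\le i<n_{j+1}$, together with $B_{j+1}$ if it is nonempty. The node $B_j$ has $m\le2^{j+1}$ and diameter at most $2r_k$.

If $n_j\le i<n_{j+1}$, then $2^j\le1+\lfloor\log_2i\rfloor$. The path from $A$ to $A_i$ therefore contributes at most

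$$\sum_{l\le j}(2^{l+2}r_k)^{2/3}\le7(2^jr_k)^{2/3}\le7r_k^{2/3}+7(r_k\lfloor\log_2i\rfloor)^{2/3}.$$

By (8), $G\le\frac{28}3\Delta^{2/3}+14F^*\le24F^*\le CW$. The leaves are level-$K$ cells, so $\alpha\le2r_K$. □

*Proof of Theorem 3.12.* The upper bounds follow from Proposition 3.3 and the trivial bound Δ on the excess risk.

For the lower bounds, assume $\Gamma_t>0$. The one-node tree shows that $\Gamma_t\le\Delta$. Let $K\ge1$ be the least integer with $r_K\le\Gamma_t/4$, so that $r_K>\Gamma_t/32$. The trees of Lemma 3.11 satisfy $s\ge\Gamma_t/64$ and

$$\Gamma_t\le2r_K+G^{3/2}/t\le\Gamma_t/2+CW^{3/2}/t.$$

Thus $\min\{s,W^{3/2}/t\}\ge c\Gamma_t$, and Proposition 3.6 completes the proof. □

*Proof of Corollary 3.13.* Refine successively by covers of radii $2^{-k}$, $k\le K$. This gives $\alpha=O(2^{-K})$ and $G=O(\sum_{k\le K}2^{2k(p-1)/3})$. Take $2^K\asymp t^{\min\{1,1/p\}}$. The resulting upper bounds are $1/t$ for $p<1$, $(\ln t)^{3/2}/t$ for $p=1$, and $t^{-1/p}$ for $p>1$.

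A two-point packing gives the lower bound $\Omega(1/t)$. For $p>1$, a one-level packing at scale $t^{-1/p}$ has $b=\Omega(t)$, which gives $\Omega(t^{-1/p})$.

For $p=1$, split the coordinates of $\ell_\infty$ into blocks of sizes $2^k$, $k\ge0$. Let $Q$ consist of the sequences bounded by $2^{-k}$ on block $k$ for every $k$. Let $Q'\subset Q$ consist of those supported on a single block. Both sets are compact. At radius $2^{-K}$, both have entropy of order $2^K$: covering coordinatewise costs $O(\sum_{k<K}2^k(K-k))$, and the sign patterns on block $K-2$ give the lower bound.

In $Q$, form a packing tree whose level $k$ sets the coordinates of block $k$ to $\pm2^{-k}$. It has $b_v=2^k$ and $s_v=2^{1-k}$. With $K=\lfloor\frac12\log_2t\rfloor$ levels, $W\ge K$ and $s\ge t^{-1/2}$. Hence $\mathcal R\asymp(\ln t)^{3/2}/t$.

In $Q'$, separate the blocks one at a time by binary splits. The $k$-th split acts on a set of diameter at most $2^{1-k}$. Block $k$ is a ball of radius $2^{-k}$ in dimension $2^k$, so its halving tree contributes $O(1)$ to $G$. Thus $G=O(1)$ with α arbitrarily small, and $\mathcal R\asymp1/t$. □
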